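# STRONG AND WEAK PARETO FRONTS OF JOINTLY CONVEX SEMIVECTORIAL BILEVEL PROGRAMMING PROBLEMS: A THRESHOLD AT FOUR LEADER VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programming problems with a vectorial upper level, jointly convex data, compact convex strategy sets and a lower level satisfying the Slater condition. We ask whether the Pareto front depends on how the follower breaks ties, once a generic linear term is added to the follower's objective. If the leader has at most four variables, or the follower has only one, then for almost every such term the strong (optimistic) front coincides with the weak (pessimistic) front, taken after closure, for all objectives of the leader at once. In all other dimensions we construct problems with two linear objectives whose fronts differ for every linear term in a prescribed ball. We also find the optimal bound on the Hausdorff dimension of the set of exceptional terms.

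*2020 Mathematics Subject Classification.* 91A65, 90C29, 90C31, 26B25, 28A78.

*Key words and phrases.* Bilevel programming, multiobjective programming, strong and weak formulations, generic properties, critical values.

## 1. Introduction

This paper deals with the following family of strong semivectorial bilevel programming problems, indexed by $c\in\mathbb R^q$:

$$(S^c)\qquad \mathrm v-\min_{\substack{x\in X\\ y\in\mathcal M^c(x)}}F(x,y),$$

where $\mathcal M^c(x)$ is the solution set of the follower's problem

$$\mathcal P^c(x)\qquad \min_{\substack{z\in Y\\ g(x,z)\le 0}}\ \{f(x,z)-\langle c,z\rangle\}.$$

The function $f$ and the components of $F=(F_1,\dots,F_k)$ and $g=(g_1,\dots,g_m)$ are finite and convex on $\mathbb R^p\times\mathbb R^q$. The sets $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are nonempty, compact and convex. The following Slater condition is assumed throughout:

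$(\mathcal Q)$ For every $x\in X$ there exists $y\in Y$ such that $g_i(x,y)<0$ for all $i$.

The problem $(S^0)$ is the one considered by Aboussoror, Adly and Saissi in [1]. The word "strong" means that the follower resolves ties in the leader's favour. The weak formulation counts only those outcomes that the leader can guarantee. The two formulations can differ, for instance when $f=0$, but in that case the difference disappears under a small linear perturbation of $f$. This suggests a question. *For jointly convex data and almost every $c$, can the leader reach the strong Pareto front, up to any positive tolerance, without the follower's cooperation?*

We first review the closest work. In [1], the authors regularize the problem by $\epsilon$-solutions of the lower level, following Loridan and Morgan [9]. They then use conjugacy to split the feasible set into convex pieces, and derive optimality conditions. In [13], von Stengel and Zamir show that the lowest and highest payoffs of the leader agree in the mixed extension of a generic finite game. Their argument perturbs the leader's strategy so that the desired reply becomes unique. We use the same principle, but here the follower has a continuum of actions, and the desired reply may lie in the relative interior of the solution set. In [6], Jiang, He, Hong and Zhang prove, for smooth data, that the usual lower level regularity conditions hold generically at almost every $x$, but not at every $x$. A statement about almost every $x$ does not answer our question, because the leader may choose an exceptional $x$. In convex geometry, Larman and Rogers [8] and Pavlica and Zajíček [11] studied flat pieces of convex surfaces that are parallel to a fixed subspace. The latter paper relates segments on convex surfaces to tangent hyperplanes of d.c. functions. Section 4 below uses ideas of this kind.

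The answer to the question depends on the dimensions. Let $\mathcal E$ be the set of all $c$ for which the strong and weak fronts differ for some convex $F$ (Definition 3.2). Under the assumptions above, Theorems 5.3 and 6.4 give the following.

1. If $p\le3$ or $q=1$, the Hausdorff dimension of $\mathcal E$ is at most $q-\frac12$. This bound is optimal.
2. If $p=4$ and $q\ge2$, then $\mathcal E$ is Lebesgue null, but its dimension can be arbitrarily close to $q$.
3. If $p\ge5$ and $q\ge2$, then $\mathcal E$ can contain any prescribed ball. This happens with cubes $X$ and $Y$, no active constraint $g$, two linear objectives, and $f$ of class $C^2$ near $X\times Y$.

The positive results require no smoothness, polyhedrality or growth condition. They rest on two facts valid in all dimensions. For almost every $c$ and *every* $x\in X$, the set $\mathcal M^c(x)$ has dimension less than $p/2$, and it is the convex hull of a connected set of limits of unique responses. The negative results adapt Kaufman's singular map of a cube onto a square [7]. We also show that, in all dimensions, a single objective affine in $y$ generically produces no gap. For linear objectives, the failure in 3. is therefore a vectorial phenomenon.

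Section 2 collects the tools. Section 3 defines the two fronts and relates them to the regularized problems. Section 4 bounds the dimension of the lower level solution sets. Section 5 proves the coincidence of the fronts, and Section 6 shows that the results are sharp.

## 2. Preliminaries

Vectors of $\mathbb R^k$ are ordered componentwise. We write $|A|$ for the outer Lebesgue measure of a set $A$, $\dim_HA$ for its Hausdorff dimension, and $\dim A$ for the dimension of its affine hull. A *continuum* is a nonempty compact connected set. A decreasing intersection of continua is a continuum.

We use the following facts from [4]. An upper bound on $\dim_H$ is preserved by countable unions and Lipschitz images. For nonempty Borel sets, $\dim_H(A\times B)\ge\dim_HA+\dim_HB$. A nonempty compact set that is the disjoint union of $n$ homothetic copies of itself, of ratio $\tau$, has Hausdorff dimension $\log n/\log(1/\tau)$.

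**Definition 2.1** ([5]). A feasible point $\bar\xi$ of a vector minimization problem with objective $F$ is *properly efficient* if there exists $M>0$ with the following property. Whenever $\xi$ is feasible and $F_i(\xi)<F_i(\bar\xi)$, some index $j$ satisfies
$$F_i(\bar\xi)-F_i(\xi)\le M\big(F_j(\xi)-F_j(\bar\xi)\big).$$

**Theorem 2.2** ([10]). *Let $h:\mathbb R^p\to\mathbb R$ be convex. Its Moreau envelope $\hat h(u)=\min_x\{h(x)+\frac12\|u-x\|^2\}$ is differentiable, with a $1$-Lipschitz gradient. If $x^*\in\partial h(x)$, then*
$$\hat h(x+x^*)=h(x)+\tfrac12\|x^*\|^2,\qquad \nabla\hat h(x+x^*)=x^*.$$

**Theorem 2.3** ([12]). *Let $D$ be a map of class $C^\nu$, $\nu\geq1$, from an open subset of $\mathbb R^p$ to $\mathbb R^r$. If $p\le\nu r$, then $D(\{\nabla D=0\})$ is Lebesgue null.*

We also need a version with parameters and Lipschitz derivatives. Its argument is the classical one (see [12, 3]), and we include it for completeness.

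**Lemma 2.4.** *Let $d\geq0$ and let $D:\mathbb R^p\times\mathbb R^d\to\mathbb R^r$ be differentiable in its first variable. Assume that, for all $u,u',b,b'$,*
$$\|D(u,b)-D(u,b')\|\le C\|b-b'\|,\qquad \|\nabla_uD(u,b)-\nabla_uD(u',b)\|\le C\|u-u'\|.$$
*Then the set $V=\{(D(u,b),b):\nabla_uD(u,b)=0\}$ satisfies $\dim_HV\le d+p/2$. If $p=2r$, then $V$ is null in $\mathbb R^{r+d}$.*

*Proof. Dimension.* If $\nabla_uD(u,b)=0$, then
$$\|D(u',b')-D(u,b)\|\le C\|u'-u\|^2+C\|b'-b\|.\tag{2.1}$$
Cover a bounded subset of $\mathbb R^p\times\mathbb R^d$ by $O(\delta^{-p-2d})$ boxes with sides $\delta$ in $u$ and $\delta^2$ in $b$. By (2.1), each box contributes to $V$ a set of diameter $O(\delta^2)$. The bound follows.

*Measure.* Let $p=2r$. The partial derivatives in $u$ are uniform limits of continuous difference quotients, so they are continuous. Hence $V$ is $\sigma$-compact, and by Fubini's theorem we may fix $b$ and omit it. Let $Z$ be the set of zeros of $\nabla D$ in a closed unit cube. We must show that $|D(Z)|=0$.

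For $\eta,\delta>0$, consider the compact set
$$Z_{\eta,\delta}=\{u\in Z:\ \|D(u+h)-D(u)\|\le\eta\|h\|^2\ \text{whenever }\|h\|\le\delta\}.$$
The part of $Z_{\eta,\delta}$ in a cube of small side $s$ is mapped into a ball of radius $p\eta s^2$. Since $2r=p$, we obtain
$$|D(A)|\le(2p\eta)^r|A|\qquad\text{for all }A\subset Z_{\eta,\delta}.$$
Taking $\eta=C$ shows that null subsets of $Z$ have null images.

The Lipschitz map $\nabla D$ is differentiable, with derivative zero, at almost every point of its zero set. At such a point, $D(u+h)-D(u)=o(\|h\|^2)$. Thus, for each $\eta>0$, the sets $Z_{\eta,1/j}$ increase to a subset of full measure in $Z$. It follows that $|D(Z)|\le(2p\eta)^r$, and we let $\eta\to0$. □

## 3. Regularization and the two Pareto fronts

Let $v^c(x)$ be the optimal value of $\mathcal P^c(x)$. For $\epsilon\ge0$, let $\mathcal M^c_\epsilon(x)$ be the set of its feasible points with value at most $v^c(x)+\epsilon$. These sets are nonempty, compact and convex for $x\in X$. We first remove the constraint $g\le0$ by a standard exact penalty.

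**Lemma 3.1.** *For each $R>0$ there exists a finite convex function $\varphi$ on $\mathbb R^p\times\mathbb R^q$ such that, for $x\in X$ and $\|c\|\le R$, the problem*
$$\min_{y\in Y}\{\varphi(x,y)-\langle c,y\rangle\}$$
*has value $v^c(x)$ and solution set $\mathcal M^c(x)$. In particular, on $X\times\mathbb R^q$ the function $(x,c)\mapsto v^c(x)$ is continuous and the multifunction $(x,c)\mapsto\mathcal M^c(x)$ has a closed graph.*

*Proof.* Put $G=\max_ig_i$. By $(\mathcal Q)$ and compactness, there is $\delta>0$ such that $\min_YG(x,\cdot)\le-\delta$ for all $x\in X$. Let $L$ be a Lipschitz constant of $f$ on $X\times Y$, and set
$$\varphi=f+\mu\max\{G,0\},\qquad\text{where }\ \mu>(L+R)\operatorname{diam}Y/\delta.$$
Suppose that $y\in Y$ and $G(x,y)=t>0$. Move $y$ towards a minimizer of $G(x,\cdot)$ on $Y$ by the fraction $t/(t+\delta)$. By convexity the new point is feasible, and its distance to $y$ is at most $t\operatorname{diam}Y/\delta$. Its penalized value is therefore strictly smaller. So all minimizers are feasible, and $\varphi=f$ at feasible points. The last assertions follow from the continuity of $\varphi$ and the compactness of $Y$. □

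**Definition 3.2.** For a continuous $F$ and $\epsilon\ge0$, set
$$\begin{aligned}\mathcal S^c_\epsilon&=\{z\in\mathbb R^k:\ \exists x\in X,\ \exists y\in\mathcal M^c_\epsilon(x),\ F(x,y)\le z\},\\ \mathcal W^c_\epsilon&=\operatorname{cl}\{z\in\mathbb R^k:\ \exists x\in X,\ \forall y\in\mathcal M^c_\epsilon(x),\ F(x,y)\le z\}.\end{aligned}$$
We omit $\epsilon$ when it is zero. The *strong front* and the *weak front* are the sets of minimal points of $\mathcal S^c$ and $\mathcal W^c$. The *exceptional set* $\mathcal E$ consists of all $c$ such that these fronts differ for some $k$ and some convex $F$.

Both $\mathcal S^c$ and $\mathcal W^c$ are closed, bounded below and stable under addition of $\mathbb R^k_+$. Each is therefore the sum of its front and $\mathbb R^k_+$. So the fronts coincide exactly when $\mathcal S^c=\mathcal W^c$. For $k=1$, this is the equality of the optimistic and pessimistic optimal values.

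For any tie-breaking rule $s(x)\in\mathcal M^c(x)$, the closure of $\{F(x,s(x)):x\in X\}+\mathbb R^k_+$ lies between $\mathcal W^c$ and $\mathcal S^c$. When the fronts coincide, all rules thus give the same front.

**Definition 3.3.** A point $y$ is *enforceable* at $x\in X$ if there are $x_n\to x$ in $X$ and $y_n\to y$ such that $\mathcal M^c(x_n)=\{y_n\}$. We denote the set of these points by $\mathcal L^c(x)$.

By Lemma 3.1, $\mathcal L^c(x)\subset\mathcal M^c(x)$.

**Proposition 3.4.** *Let $F$ be continuous and $c\in\mathbb R^q$.*

*i) If $y\in\mathcal L^c(x)$, then $F(x,y)\in\mathcal W^c$. Hence $\mathcal S^c=\mathcal W^c$ whenever $\mathcal L^c=\mathcal M^c$ on $X$.*

*ii) As $\epsilon\searrow0$, we have $\mathcal S^c_\epsilon\to\mathcal S^c$ and $\mathcal W^c_\epsilon\to\mathcal W^c$ in the Hausdorff distance.*

*Proof. Property i).* The points $F(x_n,y_n)$ belong to the closed set $\mathcal W^c$ and converge to $F(x,y)$.

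*Property ii).* The graphs of $\mathcal M^c_\epsilon$ over $X$ are compact and decrease to the graph of $\mathcal M^c$. They therefore converge to it in the Hausdorff distance, and so do their images under $F$. This gives the first limit.

For the second, let $\Phi_\epsilon(x)$ have the components $\max\{F_i(x,y):y\in\mathcal M^c_\epsilon(x)\}$. Then
$$\mathcal W^c_\epsilon=\operatorname{cl}\Phi_\epsilon(X)+\mathbb R^k_+\subset\mathcal W^c,$$
and $\Phi_\epsilon(x)\to\Phi_0(x)$ for each $x$. Given $\delta>0$, apply this convergence to finitely many points whose images form a $\delta$-net of the bounded set $\Phi_0(X)$. For small $\epsilon$, every point of $\mathcal W^c$ is then within $2\delta$ of $\mathcal W^c_\epsilon$. □

**Remark 3.5.** We work with fronts because proper efficiency need not pass to the limit. Take $X=Y=[0,1]$, $f=0$, $g=-1$, $c=0$ and $F=(x^2,-x)$. The points $(1/n,0)$ are properly efficient for every regularized problem, but $(0,0)$ is not properly efficient. Thus [1, Theorem 3.4] needs an additional hypothesis. We do not use that theorem.

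**Example 3.6.** Convexity in $x$ and $y$ separately would not suffice for our results. Take $X=Y=[-1,1]$, $f=xy$, $g=-1$ and $F=(y,-y)$. For every $c\in[-1,1]$ we have $\mathcal M^c(c)=Y$, while each $\mathcal M^c(x)$ contains $1$ or $-1$. Hence $0\in\mathcal S^c\setminus\mathcal W^c$.

## 4. Dimension of the lower level solution sets

In the decomposition of [1, Section 4], the convex pieces are indexed by vectors $x^*\in\mathbb R^p$. A subgradient $x^*$ of the value function at $x$ places the whole fibre $\{x\}\times\mathcal M^c(x)$ in one piece. We use this common $x^*$ to turn a large solution set into a critical point.

For $1\le r\le q$, set
$$T_r=\{c\in\mathbb R^q:\ \dim\mathcal M^c(x)\ge r\ \text{ for some }x\in X\}.$$

**Theorem 4.1.** *We have $\dim_HT_r\le q-r+p/2$. If $p\le2r$, then $T_r$ is Lebesgue null.*

*Proof.* It suffices to treat $\|c\|\le R$. Let $\varphi$ be given by Lemma 3.1.

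*A countable family of maps.* Choose $r$ of the $q$ coordinates, and write accordingly $y=(s,z)$ and $c=(a,b)$ in $\mathbb R^r\times\mathbb R^{q-r}$. Let $\pi(y)=s$. Choose $s_0\in\mathbb Q^r$ and a rational $t>0$ such that $s_0$ and the points $s_i=s_0+te_i$, $1\le i\le r$, belong to $\pi(Y)$. Here $(e_i)$ is the canonical basis. For $0\le i\le r$, define
$$h_i(x,b)=\min\{\varphi(x,s_i,z)-\langle b,z\rangle:\ (s_i,z)\in Y\}.$$
This function is finite, convex in $x\in\mathbb R^p$, and Lipschitz in $b$ with constant $\max_Y\|y\|$. Its Moreau envelope $\hat h_i(u,b)$ in the first variable has the same Lipschitz bound in $b$. By Theorem 2.2, the map
$$D=\frac1t\big(\hat h_1-\hat h_0,\dots,\hat h_r-\hat h_0\big)$$
satisfies the assumptions of Lemma 2.4 with $d=q-r$. There are countably many such maps. It remains to show that their sets $V$ cover $T_r\cap\{\|c\|\le R\}$.

*Covering.* Suppose that $\dim\mathcal M^c(x)\ge r$ for some $x\in X$. For some choice of coordinates, $\pi(\mathcal M^c(x))$ has nonempty interior. Choose $s_0$ and $t$ so that all the $s_i$ belong to this set.

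The function $\bar v(x')=\min_{y\in Y}\{\varphi(x',y)-\langle c,y\rangle\}$ is finite and convex on $\mathbb R^p$. Take $x^*\in\partial\bar v(x)$. For each $i$ we have
$$h_i(x',b)\ge\bar v(x')+\langle a,s_i\rangle\qquad\text{for all }x'\in\mathbb R^p,$$
with equality at $x'=x$. Hence $x^*$ is a subgradient of every $h_i(\cdot,b)$ at $x$. At $u=x+x^*$, Theorem 2.2 gives
$$\hat h_i(u,b)=\bar v(x)+\langle a,s_i\rangle+\tfrac12\|x^*\|^2,\qquad\nabla_u\hat h_i(u,b)=x^*.$$
Therefore $D(u,b)=a$ and $\nabla_uD(u,b)=0$, that is, $c\in V$. □

**Remark 4.2.** For $p\le2$ and almost every $c$, the response is thus unique at every $x\in X$. This case is a functional counterpart of results on segments in convex surfaces [8, 11]. For $p=3$ or $4$, Theorem 4.1 still allows segments of solutions, and a further argument is needed to reach their interior points.

## 5. Coincidence of the strong and weak fronts

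The next lemma adapts the usual argument on points of multivaluedness of a monotone operator [14].

**Lemma 5.1.** *Let $U\subset X$, let $w\in\mathbb R^q$ be a unit vector, and let $\alpha<\beta$. Denote by $N(U,w,\alpha,\beta)$ the set of all $c$ such that*

*a) for every $x\in U$, there exists $y\in\mathcal M^c(x)$ with $\langle w,y\rangle\le\alpha$;*

*b) for some $x\in U$, there exists $y\in\mathcal M^c(x)$ with $\langle w,y\rangle\ge\beta$.*

*Then $\dim_HN(U,w,\alpha,\beta)\le q-1$.*

*Proof.* Let $c,c'$ belong to this set, and write $c'-c=tw+z$ with $z\perp w$. By symmetry we may assume that $t\ge0$. Take $x$ and $y$ from b) for $c$, and then $y'\in\mathcal M^{c'}(x)$ from a) for $c'$. Adding the optimality inequalities of $y$ and $y'$ gives $\langle c'-c,y'-y\rangle\ge0$. Hence
$$t(\beta-\alpha)\le\|z\|\operatorname{diam}Y.$$
So the set is a Lipschitz graph over a subset of $w^\perp$. □

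The following structure theorem holds for all $p$ and $q$.

**Theorem 5.2.** *There exists $N\subset\mathbb R^q$ with $\dim_HN\le q-\frac12$ such that, for every $c\notin N$ and every $x\in X$, the set $\mathcal M^c(x)$ is the convex hull of a continuum contained in $\mathcal L^c(x)$.*

*Proof. The set $N$.* Let $X_0$ be a countable dense subset of $X$. For $x_1,x_2\in X_0$, the substitution $x=x_1+t(x_2-x_1)$, $t\in[0,1]$, gives a problem with one leader variable that satisfies our assumptions. Apply Theorem 4.1 with $p=r=1$ to each of these countably many problems. We obtain a set $N'$ with $\dim_HN'\le q-\frac12$ such that, for $c\notin N'$, the multifunction $\mathcal M^c$ is single-valued on every segment with endpoints in $X_0$.

Let $N''$ be the union of the sets $N(X\cap B,w,\alpha,\beta)$. Here $B$ ranges over the open balls with rational centre and radius, $w$ over a countable dense set of unit vectors, and $\alpha<\beta$ over the rationals. Put $N=N'\cup N''$. By Lemma 5.1, $\dim_HN\le q-\frac12$.

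*The continuum.* Fix $c\notin N$ and $x\in X$. Let $B_j$ be the open ball with centre $x$ and radius $1/j$, and let $\Lambda_j$ be the union of all segments with endpoints in $X_0\cap B_j$. This is a connected dense subset of $X\cap B_j$.

On $\Lambda_j$ we have $\mathcal M^c(\cdot)=\{y(\cdot)\}$. The map $y(\cdot)$ is continuous, since $\mathcal M^c$ has a closed graph and $Y$ is compact. The sets $K_j=\operatorname{cl}y(\Lambda_j)$ therefore form a decreasing sequence of continua. Their intersection $K$ is a continuum, and $K\subset\mathcal L^c(x)$ by construction.

*The convex hull.* Clearly $\operatorname{conv}K\subset\mathcal M^c(x)$. Suppose that some $\bar y\in\mathcal M^c(x)$ lies outside the compact set $\operatorname{conv}K$. By strict separation, there are $w,\alpha,\beta$ in our countable family such that
$$\max_{y\in K}\langle w,y\rangle<\alpha<\beta<\langle w,\bar y\rangle.$$
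For large $j$ we have $\langle w,\cdot\rangle<\alpha$ on $K_j$. Choose a rational ball $B$ with $x\in B\subset B_j$. Every $x'\in X\cap B$ is a limit of points of $\Lambda_j$, so $\mathcal M^c(x')$ meets $K_j$. Thus a) holds for $U=X\cap B$, while $(x,\bar y)$ gives b). This contradicts $c\notin N''$. □

**Theorem 5.3** (Coincidence of the fronts). *Assume that $p\le4$ or $q=1$. Then, for all $c$ outside a Lebesgue null set, the following properties hold:*

*i) $\mathcal L^c(x)=\mathcal M^c(x)$ for every $x\in X$;*

*ii) for every $k$ and every continuous $F$, we have $\mathcal S^c=\mathcal W^c$, and the Hausdorff distance between $\mathcal S^c_\epsilon$ and $\mathcal W^c_\epsilon$ tends to zero with $\epsilon$.*

*In particular, this null set contains $\mathcal E$. If $p\le3$ or $q=1$, it can be chosen of Hausdorff dimension at most $q-\frac12$.*

*Proof.* Take the set $N\cup T_2$, with $T_2=\emptyset$ if $q=1$. By Theorem 4.1, $T_2$ is null when $p\le4$, and $\dim_HT_2\le q-\frac12$ when $p\le3$.

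If $c\notin N\cup T_2$, every $\mathcal M^c(x)$ is a point or a segment. A connected subset of a segment is convex, so the continuum of Theorem 5.2 equals $\mathcal M^c(x)$. This proves i). Property ii) follows from Proposition 3.4. □

**Corollary 5.4.** *Let $p$ and $q$ be arbitrary, let $c\notin N$, and let $F$ be continuous and affine in $y$. Then $\operatorname{conv}\mathcal S^c=\operatorname{conv}\mathcal W^c$. Hence every nonnegative weighted sum of the objectives has the same minimum on the two fronts. If $k=1$, the fronts coincide.*

*Proof.* By Theorem 5.2, each $y\in\mathcal M^c(x)$ is a convex combination of points $y_i\in\mathcal L^c(x)$. Then $F(x,y)$ is the same combination of the points $F(x,y_i)$, which belong to $\mathcal W^c$. Conversely, $\mathcal W^c\subset\mathcal S^c$. □

## 6. Sharpness of the results

In this section $Y=[-1,1]^q$ and $g=-1$, so that $(\mathcal Q)$ holds. The follower's objectives will be partial conjugates.

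**Lemma 6.1.** *Let $\phi:\mathbb R^p\times\mathbb R^q\to\mathbb R$ be of class $C^1$ and convex in $y$, with each $\phi(\cdot,y)$ of at most linear growth. Assume that $\nabla_u\phi(\cdot,y)$ is $\kappa$-Lipschitz for all $y$ in an open set $\Omega\supset Y$. For $\gamma>\kappa$, set*
$$f(x,y)=\sup_{u\in\mathbb R^p}\Big\{\langle x,u\rangle-\frac\gamma2\|u\|^2+\phi(u,y)\Big\}.$$
*Then $f$ is finite and convex. For $(x,y)\in\mathbb R^p\times\Omega$, the equation*
$$x=\gamma u-\nabla_u\phi(u,y)\tag{6.1}$$
*has a unique solution $u=u(x,y)$, and $\nabla f(x,y)=(u,\nabla_y\phi(u,y))$. If $\phi$ is of class $C^\nu$ with $\nu\ge2$, then so is $f$ on $\mathbb R^p\times\Omega$.*

*Proof.* The function $f$ is a supremum of convex functions, and the growth assumption makes it finite. For $y\in\Omega$, the maximized function is strongly concave in $u$, and (6.1) is its optimality condition. With $u=u(x,y)$, strong monotonicity gives
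$$(\gamma-\kappa)\|u(x',y')-u\|\le\|x'-x\|+\|\nabla_u\phi(u,y')-\nabla_u\phi(u,y)\|.$$
So the maximizer is continuous, and locally the supremum can be taken over a compact set. Danskin's theorem then gives the gradient formula. If $\phi$ is $C^\nu$, the implicit function theorem shows that $u(\cdot,\cdot)$, and hence $\nabla f$, is $C^{\nu-1}$. □

**Example 6.2.** Let $p,q\ge1$ and $0<\tau<\frac12$. Let $C\subset[0,1]$ be the Cantor set satisfying $C=\tau C\cup(1-\tau+\tau C)$, and put
$$H(t)=\int_0^t\min\{1,\operatorname{dist}(s,C)\}\,ds.$$
The function $H$ is strictly increasing, and $H'$ is $1$-Lipschitz and vanishes on $C$. For $t\in[0,1]$ we have
$$H(\tau t)=\tau^2H(t),\qquad H(1-\tau+\tau t)=H(1-\tau)+\tau^2H(t).$$
Hence $\dim_HH(C)=\log2/\log(\tau^{-2})$.

Apply Lemma 6.1 to $\phi(u,y)=H(u_1)y_1$, with $\Omega=\{|y_1|<\frac32\}$ and $\gamma=2$. The resulting $f$ depends on $y$ only through $y_1$. Take $X=[0,2]^p$ and $F=(y_1,-y_1)$, and suppose that $c_1=H(t)$ with $t\in C$.

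If $x_1=2t$, then $u(x,y)=x/2$ and $\partial f/\partial y_1=c_1$ for all $y\in Y$. So $y_1$ takes every value of $[-1,1]$ on $\mathcal M^c(x)$, and $0\in\mathcal S^c$. Conversely, if $y\in\mathcal M^c(x)$ and $|y_1|<1$, then $H(u_1(x,y))=c_1$. This forces $u_1(x,y)=t$, and $x_1=2t$ by (6.1).

Every $\mathcal M^c(x)$ therefore contains a point with $|y_1|=1$, so that $0\notin\mathcal W^c$. Thus $\mathcal E\supset H(C)\times\mathbb R^{q-1}$, and
$$\dim_H\mathcal E\ge q-1+\frac{\log2}{\log(\tau^{-2})}.$$
The right-hand side tends to $q-\frac12$ as $\tau\to\frac12$.

We now turn to the main construction. As in [7] (see also [2]), a Cantor set is mapped onto a large planar set, and its complement onto a union of segments. The additional ingredient is a sequence of convex functions of $y$ that become active one after another. As a result, the gradient follows the same segments when $y$ varies.

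Fix integers $\nu\ge2$, $n\ge4$ and $n_1,n_2\ge1$ with $n_1n_2\le n^p$. Put $\sigma=1/(2n^\nu)$ and $A=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. For $a=(\alpha,\beta)\in A$ and $j\ge1$, define
$$d_j(a)=\Big(\frac{\alpha}{n_1}\Big(\frac\sigma4\Big)^j,\ \beta\sigma^j\Big),\qquad\Gamma=\Big\{\sum_{j\ge1}d_j(a_j):\ a_j\in A\Big\}\subset\mathbb R^2.$$
Let $\mathcal T$ be the union of all segments
$$d_1(a_1)+\dots+d_{j-1}(a_{j-1})+[0,1]\,d_j(a_j),\qquad j\ge1,\quad a_1,\dots,a_j\in A.$$
There are countably many such segments, so $\mathcal T$ is null.

**Proposition 6.3.** *Let $q=2$ and $F=(y_2+2y_1,\ y_2-2y_1)$. There exist a cube $X\subset\mathbb R^p$ and a finite convex function $f$, of class $C^\nu$ near $X\times Y$, such that for every $c\in\Gamma$*
$$0\in\mathcal S^c\qquad\text{and}\qquad\mathcal W^c\subset\{z\in\mathbb R^2:\max(z_1,z_2)\ge1\}.\tag{6.2}$$
*If $c\in\Gamma\setminus\mathcal T$, then $0$ is the value of a properly efficient solution of $(S^c)$.*

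*Proof. Cutoff functions.* Choose $0<\rho<1/n$ with $\rho^\nu>\sigma$. Divide $I=[0,1]^p$ into $n^p$ equal cubes, and assign distinct cubes $P_a$ to the letters $a\in A$. Let $h_a$ be the homothety of ratio $\rho$ that maps $I$ onto a cube concentric with $P_a$. Choose a $C^\infty$ function $\chi:\mathbb R^p\to[0,1]$ that equals $1$ on $I$ and is supported in the concentric open cube of side $1/(n\rho)$.

For a word $\omega=a_1\cdots a_j$ of length $j\ge1$, put
$$h_\omega=h_{a_1}\circ\dots\circ h_{a_j},\qquad I_\omega=h_\omega(I),\qquad\chi_\omega=\chi\circ h_\omega^{-1}.$$
Then
$$\chi_\omega=1\ \text{ on }I_\omega,\qquad\operatorname{supp}\chi_{\omega a}\subset h_\omega(\operatorname{int}P_a)\subset\operatorname{int}I_\omega.\tag{6.3}$$
By induction, distinct words of equal length give disjoint supports. The derivatives of $\chi_\omega$ of order $i$ are $O(\rho^{-ij})$.

*Convex functions of $y$.* Let $\zeta$ be a convex $C^\infty$ function with $\zeta(t)=0$ for $t\le-\frac1{10}$ and $\zeta(t)=t$ for $t\ge\frac1{10}$. If $\omega$ has length $j$ and last letter $a=(\alpha,\beta)$, set
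$$\zeta_\omega(y)=\beta\Big(\frac\sigma4\Big)^j\,\zeta\Big(4^jy_2+2+\frac{\alpha}{\beta n_1}\,y_1\Big).$$
Then $\nabla\zeta_\omega(y)=\theta_\omega(y)\,d_\omega$, where $d_\omega=d_j(a)$ and $\theta_\omega(y)\in[0,1]$. For $y\in Y$, the argument of $\zeta$ lies between $4^jy_2+1$ and $4^jy_2+3$. Hence
$$\theta_\omega(y)=1\ \text{ if }4^jy_2\ge-0.9,\qquad\theta_\omega(y)=0\ \text{ if }4^jy_2\le-3.1.\tag{6.4}$$
Since $3.1/4<0.9$, the inequality $\theta_{\omega a'}(y)>0$ implies $\theta_\omega(y)=1$, for any letter $a'$ and any $y\in Y$.

*The follower's objective.* Define
$$\phi(u,y)=\sum_\omega\chi_\omega(u)\,\zeta_\omega(y).$$
Consider the sum over the words of length $j$. Since $4<1/\rho$, its derivatives of orders $0,\dots,\nu$ are $O((\sigma\rho^{-\nu})^j)$, uniformly for $u\in\mathbb R^p$ and bounded $y$. Thus $\phi$ is of class $C^\nu$, and it is bounded together with these derivatives when $y$ is bounded. It is also convex in $y$. Let $f$ be given by Lemma 6.1, with $\Omega=(-2,2)^2$ and $\gamma$ large enough. Take $X=\gamma I$.

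*Values of the gradient.* Let $u\in\mathbb R^p$ and $y\in Y$, and put $\mu_\omega=\chi_\omega(u)\theta_\omega(y)$. Then
$$\nabla_y\phi(u,y)=\sum_\omega\mu_\omega d_\omega.$$
At most one word of each length has $\mu_\omega>0$, and $\mu_{\omega a}>0$ implies $\mu_\omega=1$. There are therefore two cases.

1) Only finitely many $\mu_\omega$ are nonzero. Then $\nabla_y\phi(u,y)\in\mathcal T$.

2) There is an infinite sequence $(a_j)$ all of whose initial words have $\mu_\omega=1$. Then (6.3) and (6.4) give $u\in\bigcap_jI_{a_1\cdots a_j}$ and $y_2\ge0$. Moreover, $\nabla_y\phi(u,y)=\sum_jd_j(a_j)$.

*The strong front.* Let $c=\sum_jd_j(a_j)\in\Gamma$, and let $u$ be the unique point of $\bigcap_jI_{a_1\cdots a_j}$. By (6.3) and the disjointness of supports, each $\chi_\omega$ is constant near $u$. Hence $\nabla_u\phi(u,\cdot)=0$, and (6.1) gives $u(\gamma u,y)=u$ for all $y\in Y$.

Put $Y^+=[-1,1]\times[0,1]$. By (6.4), $\nabla_yf(\gamma u,y)=c$ on $Y^+$. Therefore
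$$Y^+\subset\mathcal M^c(\gamma u).\tag{6.5}$$
In particular, $(\gamma u,0)$ is feasible and $0\in\mathcal S^c$.

*The weak front.* Put $\Sigma=\{y\in Y:|y_1|=1\text{ or }y_2=1\}$. We claim that, if $c\notin\mathcal T$ and $c_2>0$, then
$$\mathcal M^c(x)\subset\Sigma\cup Y^+\quad\text{and}\quad\mathcal M^c(x)\cap\Sigma\ne\emptyset\qquad\text{for all }x\in X.\tag{6.6}$$
This is clear if $\mathcal M^c(x)\subset\Sigma$. Otherwise, take any $y\in\mathcal M^c(x)\setminus\Sigma$. If $y_2=-1$, then $\nabla_yf(x,y)=0$ by (6.4), and increasing $y_2$ slightly would lower the follower's cost. So $y$ is interior to $Y$, and $c=\nabla_y\phi(u,y)$ with $u=u(x,y)$.

Since $c\notin\mathcal T$, we are in case 2). Thus $y\in Y^+$ and $\nabla_u\phi(u,y)=0$, whence $x=\gamma u$. By (6.5), $\mathcal M^c(x)$ contains $Y^+$, which meets $\Sigma$. This proves (6.6).

Every $c\in\Gamma$ has $c_2>0$, and is a limit of vectors outside the null set $\mathcal T$. By Lemma 3.1 and the compactness of $\Sigma$, the set $\mathcal M^c(x)$ therefore meets $\Sigma$ for all $c\in\Gamma$ and all $x\in X$. On $\Sigma$ we have
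$$\max(F_1,F_2)=y_2+2|y_1|\ge1.$$
This completes the proof of (6.2).

*Proper efficiency.* Let $c\in\Gamma\setminus\mathcal T$. Suppose that $F_i<0$ at a feasible point $(x,y)$, and let $j$ be the other index. If $y\in Y^+$, then $F_1+F_2=2y_2\ge0$, so $-F_i\le F_j$. If $y\in\Sigma$, then $F_j\ge1$ and $-F_i\le3$. By (6.6), these are the only possibilities. So the feasible point $(\gamma u,0)$ of (6.5) is properly efficient, with $M=3$. □

**Theorem 6.4** (Sharpness).

*i) For all $p,q\ge1$ and $\delta>0$, there is a problem with $\dim_H\mathcal E>q-\frac12-\delta$.*

*ii) For $p=4$, $q\ge2$ and $\delta>0$, there is a problem with $\dim_H\mathcal E>q-\delta$.*

*iii) Let $q\ge2$, $R>0$ and $p\ge2\nu+1$, where $\nu\ge2$ is an integer. There is a problem with cubes $X$ and $Y$, $g=-1$, two linear objectives, and $f$ of class $C^\nu$ near $X\times Y$, such that (6.2) holds for every $\|c\|\le R$. For almost every such $c$, the point $0$ is the value of a properly efficient solution of $(S^c)$.*

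*Proof.* Property i) is Example 6.2. For the other two it suffices to treat $q=2$. Indeed, adding follower variables in $[-1,1]$ that occur neither in $f$ nor in $F$ replaces $\Gamma$ and $\mathcal T$ by their products with $\mathbb R^{q-2}$.

We have $\Gamma=\Gamma_1\times\Gamma_2$, where
$$\Gamma_1=\frac1{n_1}\Big\{\sum_j\alpha_j(\sigma/4)^j:\alpha_j\in\{1,\dots,n_1\}\Big\},\qquad\Gamma_2=\Big\{\sum_j\beta_j\sigma^j:\beta_j\in\{1,\dots,n_2\}\Big\}.$$

*Property ii).* Take $\nu=2$ and $n_1=n_2=n^2$. The sets $\Gamma_1$ and $\Gamma_2$ each consist of $n^2$ disjoint copies of themselves, of ratios $1/(8n^2)$ and $1/(2n^2)$ respectively. Since $\Gamma\subset\mathcal E$,
$$\dim_H\mathcal E\ge\frac{\log n^2}{\log(8n^2)}+\frac{\log n^2}{\log(2n^2)}.$$
The right-hand side tends to $2$ as $n\to\infty$.

*Property iii).* Take $n=16$, $n_1=4/\sigma$ and $n_2=1/\sigma$. Then
$$n_1n_2=16n^{2\nu}=n^{2\nu+1}\le n^p,$$
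so Proposition 6.3 applies. Expansions in the bases $n_1$ and $n_2$ show that $\Gamma_1$ and $\Gamma_2$ are intervals of positive length. Let $c_0$ be the centre of the rectangle $\Gamma$. Replacing $f$ by $t(f-\langle c_0,y\rangle)$, with $t>0$, replaces $\Gamma$ by $t(\Gamma-c_0)$ and $\mathcal T$ by $t(\mathcal T-c_0)$. For large $t$, the first of these sets contains the ball of radius $R$. □

**Remark 6.5.** The fronts in iii) remain different after any continuous perturbation of the $F_i$ of uniform size less than $\frac12$. The gap does not come from the componentwise definition of $\mathcal W^c$, since any tie-breaking rule with $(y_1,y_2)\in\Sigma$ produces it. For the single convex objective $y_2+2|y_1|$, the optimistic value is at most $0$ and the pessimistic value is at least $1$. The threshold is therefore the same for scalar convex bilevel problems.

**Remark 6.6.** Additional smoothness moves the threshold. Let $q=2$ and $g=-1$, let $X$ and $Y$ be any nonempty compact convex sets, and let $f$ be of class $C^\nu$ near $X\times Y$, with $\nu\ge2$. In the proof of Theorem 4.1 with $r=2$, we then have $h_i=f(\cdot,s_i)$, and these functions share the gradient $x^*$ at $x$. So $c$ is the value of the $C^\nu$ map $(h_1-h_0,h_2-h_0)/t$ at a point where its derivative vanishes. By Theorem 2.3, $T_2$ is null if $p\le2\nu$, and then so is $\mathcal E\subset N\cup T_2$. Together with Theorem 6.4 iii), this shows that $\mathcal E$ is null for all problems of this class exactly when $p\le2\nu$.

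## 7. Conclusion

For jointly convex bilevel problems on compact convex sets with a lower level Slater condition, we have determined when the follower's cooperation is generically superfluous. The strong and weak Pareto fronts coincide for all such problems and almost every linear perturbation of the follower's objective if and only if $p\le4$ or $q=1$. In these dimensions, the regularization used in [1] generically converges to outcomes that the leader can guarantee up to any positive tolerance. In all other dimensions, the value of a properly efficient solution can remain at a fixed distance from every guaranteed outcome, for almost every perturbation in a ball. With linear objectives, weighted sums generically fail to detect this gap. The generic rate at which the regularized strong and weak fronts approach each other, when $p\le4$ or $q=1$, is not addressed here.
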